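# Sequential Fair Allocation: How Many Resources Does It Take to Beat the Envy-Efficiency Tradeoff Curve?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed stock of $K$ divisible resources is handed out to individuals who arrive over $T$ rounds. For a single resource, Sinclair, Jain, Banerjee and Yu showed that keeping envy below $L$ costs waste of about $\min\{\sqrt T,1/L\}$. We determine, up to polylogarithmic terms, how far below this curve a market with $K$ resources can go. We assume bounded i.i.d. arrival counts and i.i.d. linear preferences with weights in a fixed positive interval. The market may depend on $T$ and $L$, and waste is the distance to Pareto efficiency.

With at most $\frac12\ln T/\ln\ln T$ resources, the curve is a lower bound in every market, up to a constant factor and an additive $O(\ln^2T)$. The constant $\frac12$ is sharp: with any larger constant, some market admits an exactly envy-free online allocation that beats $\sqrt T$ by more than any power of $\ln T$. With $\kappa\ln T$ resources, the least waste at zero envy has an explicit piecewise linear exponent, which reaches zero at exactly $\log_3T$ resources. These gains concern hindsight envy. For counterfactual envy, the curve remains a lower bound, up to constants, for any number of resources.

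## 1 Introduction

A mobile food pantry visits $T$ sites with a fixed load and learns the demand at each site only on arrival. The operator wants to finish with little food left, and wants nobody to prefer what someone else received.

Suppose first that the truck carries one kind of food. If there is to be no envy, the first portion served fixes all later portions. The total headcount is uncertain by about $\sqrt T$, so about $\sqrt T$ units must be held in reserve. Sinclair, Jain, Banerjee and Yu [1] developed this observation into an *envy-efficiency uncertainty principle*: envy $L$ forces waste $\min\{\sqrt T,1/L\}$, up to logarithmic factors. Their algorithm Guarded-Hope attains this curve, also with several resources and types.

Their lower bound is proved for one resource and one type, with a remark on markets in which each type wants its own resource. This shows that the curve is tight in the worst case. It does not say whether other markets are subject to it. When tastes differ, a newcomer may be given a larger bundle that suits her and that nobody else wants, and such bundles could absorb the reserve without creating envy. We ask how many resources this takes, and how much it can save.

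### 1.1 Overview of Contributions

For an envy level $L\in[0,1]$, define

$$
H=\min\{\sqrt T,\,1/L\},\qquad
G=\sup_{m\in\{3,4,\dots\}}\Big(H\cdot\min\Big\{1,\frac{m^K}{T}\Big\}\Big)^{\frac1{m-2}}. \tag{1}
$$

Here $H$ is the curve of [1], and $G\in[1,H]$ turns out to be the largest factor by which it can be beaten. We write $\Delta_{PE}$ for the Pareto waste (Definition 3.1). With one resource it equals the leftover stock.

**Informal Theorem** (see Theorems 4.3, 4.4, 6.1 and 6.7). *Let the arrival counts be i.i.d., bounded and not constant. Let preferences be i.i.d. and linear, with weights in a fixed interval $[a,1]$, where $0<a\le\frac12$.*

1. *(Hindsight envy.) In every market with $K$ resources, an online algorithm with hindsight envy at most $L$ has $\Delta_{PE}\ge\Omega(H/G)-O(K\ln T)$.*
2. *(Counterfactual envy.) In every market, whatever $K$ is, an online algorithm with counterfactual envy at most $L$ has $\Delta_{PE}\ge\Omega(H)-O(1)$.*
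3. *(Matching markets.) For all $K$, $L$ and large $T$, there is a market with finitely many types in which an online algorithm has hindsight envy at most $L$ and $\Delta_{PE}\le(\ln T)^{16}H/G$.*
4. *(Random tastes.) With $\lceil 11\ln T\rceil$ resources in equal supply and independent uniform weights in $\{\frac12,1\}$, an online algorithm has zero hindsight envy and $\Delta_{PE}=O(\ln^6T)$.*

*The lower bounds apply to any constant success probability. The upper bounds hold with probability $1-1/T$ and also bound the leftover.*

Parts 1 and 3 give a sharp threshold at $K=\frac12\ln T/\ln\ln T$ (Corollary 6.6). They also show that with $K=\lfloor\kappa\ln T\rfloor$ resources, the least waste at zero envy is $T^{\chi(\kappa)}$ up to polylogarithmic terms, where

$$
\chi(\kappa)=\frac12-\max_{m\ge3}\frac{\min\{1,\kappa\ln m\}-\frac12}{m-2}. \tag{2}
$$

| Number of resources | constant | $\log_{16}T$ | $\log_9T$ | $\log_5T$ | $\log_4T$ | $\log_3T$ |
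|---|---|---|---|---|---|---|
| Exponent of the least waste | 0.5 | 0.458 | 0.421 | 0.317 | 0.208 | 0 |

Parts 2 and 4 separate the two notions of envy, which obey the same tradeoff for one resource.

To see where $G$ comes from, take $L=0$. Suppose we will accept losing a $1/R$ fraction of each bonus to inefficiency. Grade a person's distaste for each resource on $m$ levels, spaced by factors of $R$. This gives about $m^K$ tastes that can be told apart. Each can absorb a bonus of about $R^{2-m}$ without being envied, and only $O(T)$ of them can appear. Together they must absorb $\sqrt T$, and the largest $R$ for which they can is $G$. The lower bound shows that no distribution of preferences does better.

## 2 Related Work

**Sequential fair allocation.** The closest work is [1], from which we take the problem and both notions of envy. Its tradeoff has been extended to perishable stock by Banerjee, Hssaine and Sinclair [2], and to replenished stock by Onyeze, Sinclair, Hssaine and Banerjee [3]. The lower bounds in these papers come from single-resource instances. Our algorithm borrows from Guarded-Hope the idea of a safe base allocation that is topped up as uncertainty shrinks. Our lower bounds, like those of [1], compare a low-demand future with a high-demand one.

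**Large economies.** Varian [4] and Champsaur and Laroque [5] give conditions under which envy-freeness and efficiency force equal incomes in a continuum of agents. Our lower bound can be read as a finite, quantitative version of this rigidity. The measure of waste is due to Debreu [6].

**Random valuations.** Diverse random valuations are known to create slack in the envy constraints for indivisible goods [7, 8]. Zeng and Psomas [9] use such slack when goods arrive online to a fixed set of agents. In these works the goods outnumber the agents. Here the agents arrive online, and logarithmically many resources suffice.

**Techniques.** Matching two samples through nested partitions is a standard method [10]. We apply it to logarithmic scales of distaste, uniformly over all prices. Lemma 6.4 is a standard drift estimate in the spirit of Hajek [11].

## 3 Preliminaries

We write $|x|=\sum_kx_k$ for the *size* of a bundle $x\in\mathbb R_+^K$.

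### 3.1 Model and Assumptions

In round $t\in[T]$, a number $N_t$ of individuals arrive. The $N_t$ are i.i.d. from a fixed, non-constant law on $\{1,\dots,\bar N\}$ with mean $\mu$. We also fix $a\in(0,\frac12]$.

A *market* with $K$ resources consists of a budget $B=\mu T\beta$, where $\beta\in\mathbb R^K_{>0}$ and $|\beta|=1$, and a distribution on $[a,1]^K$. Individuals are numbered in order of arrival. Their types $w_1,w_2,\dots$ are i.i.d. from this distribution and independent of the counts. Individual $i$ has utility $w_i\cdot x$ for a bundle $x$.

An online algorithm knows the market and may randomize. In each round it observes the arrivals and their types, and irrevocably gives each a bundle $x_i\ge0$. It must always satisfy $\sum_ix_i\le B$.

**Comparison with [1].** For one type, this is the model of [1] with i.i.d. counts. For several types, [1] assumes that every type appears in every round. We allow rare types, and our constructions rely on them. Markets may depend on $T$ and $L$.

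**Constants.** The positive constants $c,C$ may change from line to line. They depend only on $a$, the law of $N_t$ and the success probability $\alpha$ below. In particular, they do not depend on $K$ or on the market.

### 3.2 Approximate Fairness and Efficiency

Let $u_i^{opt}$ be the utility of $i$ in the allocation that maximizes Nash social welfare in hindsight. That allocation is a competitive equilibrium with unit incomes, and it is envy-free and proportional [12, 13].

**Definition 3.1.** The *hindsight envy*, *counterfactual envy* and *Pareto waste* of an allocation $x$ are

$$
\mathrm{Envy}=\max_{i,j}\,w_i\cdot(x_j-x_i),\qquad
\Delta_{EF}=\max_i\,|w_i\cdot x_i-u_i^{opt}|,
$$

$$
\Delta_{PE}=\mu T\cdot\max\Big\{\rho:\ \exists\,y\ge0,\ \ \sum_iy_i\le(1-\rho)B,\ \ w_i\cdot y_i\ge w_i\cdot x_i\ \ \forall i\Big\}.
$$

Thus $\Delta_{PE}$ is the amount of stock that could have been withheld without hurting anyone.

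With one resource, $\Delta_{PE}$ equals the leftover $\mu T-\sum_i|x_i|$ used in [1]. With several, the leftover can be lowered without helping anyone. For example, let types $(1,\frac12)$ and $(\frac12,1)$ hold $(1,0)$ and $(0,1)$. Replacing the first bundle by $(\frac23,\frac23)$ uses more stock, changes no utility and creates no envy.

We therefore prove lower bounds for $\Delta_{PE}$, and upper bounds for

$$
\Delta_W=\mu T-\sum_iw_i\cdot x_i .
$$

Since all weights are at most $1$, both $\Delta_{PE}$ and the leftover are at most $\Delta_W$.

## 4 Uncertainty Principles

We first express Pareto waste in terms of prices. Given $p\in\mathbb R^K_{>0}$, set

$$
e_i=\min_k\frac{p_k}{w_{ik}},\qquad r_{ik}=1-\frac{e_iw_{ik}}{p_k}\in[0,1],\qquad
\lambda_i(y)=p\cdot y-e_i\,w_i\cdot y=\sum_kr_{ik}p_ky_k .
$$

Here $e_i$ is the cost of one unit of utility for $i$, and $r_{ik}$ is her *distaste* for resource $k$. The quantity $\lambda_i(y)$ is the value lost by giving her $y$.

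**Lemma 4.1 (Supporting prices).** *If $\Delta_{PE}\le W\le\mu T/2$, there is $p\in\mathbb R^K_{>0}$ such that $a/2\le e_i\le1/a$ for every type in $[a,1]^K$, and*

$$
p\cdot\Big(B-\sum_ix_i\Big)+\sum_i\lambda_i(x_i)\le W. \tag{3}
$$

*Proof.* By linear programming duality, $\Delta_{PE}$ is the minimum of $p\cdot B-\sum_ie_i\,w_i\cdot x_i$ over $p\ge0$ with $p\cdot\beta=1$. This expression is the left side of (3). Take a minimizer. From $e_iw_i\le p$ we get $ae_i\le p\cdot\beta=1$. Also $p_{\min}\le e_i\le p_{\min}/a$, so

$$
\mu T/2\le\sum_ie_i\,w_i\cdot x_i\le \mu T\,p_{\min}/a . \tag{4}
$$

Hence $e_i\ge p_{\min}\ge a/2$. ∎

**Two futures.** Consider an algorithm that *succeeds*, meaning that it meets given bounds on envy and waste, with probability at least $\alpha$. Fix an integer $s\le T/(8\bar N)$. Run the algorithm twice with the same random seed, the same sequence $w_1,w_2,\dots$ and the same first $T-s$ counts, but with independent counts in the last $s$ rounds.

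Call the $n$ individuals of the first $T-s$ rounds *early*. They receive the same bundles in both runs. Let $f$ and $f'$ be the numbers of further individuals in the two runs, and let $x$ and $x'$ be the two allocations.

The runs are conditionally i.i.d., so by Jensen's inequality both succeed with probability at least $\alpha^2$. By the Berry–Esseen theorem, there is a constant $\zeta>0$ such that $\mathbb P(|f-f'|<\zeta\sqrt s)\le\alpha^2/2$ whenever $s\ge C$. By symmetry, the event

$$
\mathcal E=\{\text{both runs succeed and }f'-f\ge\zeta\sqrt s\}
$$

has probability at least $\alpha^2/4$.

On $\mathcal E$, take the prices of Lemma 4.1 for the smaller run $x$. Feasibility of $x'$ and (3) give $\sum_ip\cdot x_i'\le p\cdot B\le W+\sum_ip\cdot x_i$. After cancelling the early individuals,

$$
\sum_{j=n+f+1}^{n+f'}p\cdot x'_j\ \le\ W+\sum_{j=n+1}^{n+f}\big(p\cdot x_j-p\cdot x_j'\big). \tag{5}
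$$

So the extra individuals must be paid for out of the waste, or by giving less to individuals who appear in both runs. To limit the second source, we pair each of those individuals with an early one who has similar distastes. The prices depend on the algorithm and on the future, so the pairing must exist for all prices at once. Define

$$
\Psi(R)=\sum_{m\ge2}\min\{1,m^K/T\}\,R^{2-m}.
$$

**Lemma 4.2 (Matching).** *Fix $R\ge2$, and let $K\le T$. With probability at least $1-1/T$, the following holds for every $p\in\mathbb R_{>0}^K$. The indices $j\in\{n+1,\dots,n+\bar Ns\}$ can be assigned distinct early partners $i=i(j)$ and numbers $\epsilon_j\in(0,1]$ such that*

$$
r_{jk}\le Rr_{ik}+\epsilon_j\quad\text{and}\quad r_{ik}\le Rr_{jk}+\epsilon_j\quad\text{for all }k,
\qquad \sum_j\epsilon_j\le Cs\Psi(R)+CK\ln T .
$$

*Proof.* Condition on $n$, and call the $f_0=\bar Ns$ indices after $n$ *late*. Since $n+f_0\ge T$, the late fraction $\phi=f_0/(n+f_0)$ satisfies $\phi\le f_0/T\le1/8$. Let $\bar m=\lceil\log_2T\rceil+1$.

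At level $m\le\bar m$, split $[0,1]$ into the $m$ intervals

$$
[0,R^{1-m}],\ (R^{1-m},R^{2-m}],\ \dots,\ (R^{-1},1].
$$

Two indices lie in the same level-$m$ *cell* if, for every $k$, their distastes for $k$ lie in the same interval. There are at most $m^K$ cells, and each level refines the previous one. Let $U_m(p)$ be the sum over level-$m$ cells of $(\#\text{late}-\#\text{early})_+$. We claim that with probability at least $1-1/T$,

$$
U_m(p)\le5\phi m^K+CK\ln T\qquad\text{for all }p\text{ and all }m\le\bar m. \tag{6}
$$

Since types are i.i.d., we may draw the $n+f_0$ types first and then choose a uniformly random subset of $f_0$ of them to be late. Condition on the types.

*One partition.* Suppose for the moment that each point is late independently with probability $\phi$. A cell with $\nu$ points, $F$ of them late, has excess $(2F-\nu)_+$, and $2^{(2F-\nu)_+}\le1+(4^F-1)2^{-\nu}$. The expectation of the right side is

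$$
1+\big((1+3\phi)^\nu-1\big)2^{-\nu}\le1+\tfrac32\phi\,\nu\,(11/16)^{\nu-1}\le1+3\phi .
$$

Thus $\mathbb E\,2^{U_m}\le e^{3\phi m^K}$, and $\mathbb P(U_m\ge5\phi m^K+t)\le2^{-t}$. The most likely number of late points is $f_0$. Conditioning on that number therefore multiplies this bound by at most $n+f_0+1$.

*All prices.* We have $r_{ik}\le\tau$ if and only if $p_{k'}/w_{ik'}\ge(1-\tau)p_k/w_{ik}$ for all $k'$. So the partitions at all levels are determined by the signs of at most $d=(n+f_0)K^2\bar m$ linear forms in $p$. An arrangement of $d$ hyperplanes in $\mathbb R^K$ has at most $(2d+1)^K\le T^{CK}$ faces. A union bound over faces and levels, with $t=CK\ln T$, proves (6).

*The matching.* Given $p$, go through the levels $m=\bar m,\dots,1$. In each cell, pair unmatched late indices with unmatched early ones for as long as possible, and set $\epsilon_j=R^{1-m}$ for these pairs. The two inequalities on distastes then hold.

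Because the cells are nested, exactly $U_m(p)$ late indices remain unmatched after level $m$. At level $1$ there is a single cell, so $U_1(p)=0$. Therefore

$$
\sum_j\epsilon_j\le f_0R^{1-\bar m}+\sum_{m=2}^{\bar m}\min\{f_0,U_m(p)\}R^{2-m}\le1+5f_0\Psi(R)+CK\ln T.\qquad∎
$$

**Theorem 4.3 (Hindsight envy-efficiency principle for $K$ resources).** *Let $\alpha\in(0,1]$, $T\ge2$ and $L\in[0,1]$. In any market with $K$ resources, suppose an online algorithm achieves $\mathrm{Envy}\le L$ and $\Delta_{PE}\le W$ with probability at least $\alpha$. Then*

$$
W\ge c\,H/G-CK\ln T .
$$

*Proof.* Let $Y=\min\{H,T/2^K\}$, and define $G_Y\ge1$ by (1) with $Y$ in place of $H$. If $Y<H$, then

$$
G_Y\le\sup_{m\ge3}(m/2)^{K/(m-2)}=(3/2)^K,
$$

so $Y/G_Y\ge T/3^K$. The term $m=3$ in (1) gives $H/G\le\max\{1,T/3^K\}$. Hence $H/G\le1+Y/G_Y$ in all cases, and it suffices to prove $W\ge cY/G_Y-CK\ln T$.

This is trivial unless $W\le\mu T/2$ and $Y$ exceeds a large constant, so assume both. Then $T$ is large, $L$ is small and $K\le\log_2T$. Put $R=2G_Y$. By the definition of $G_Y$,

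$$
L+\Psi(R)\le\frac1Y+\frac{2^K}{T}+\frac1Y\sum_{m\ge3}2^{2-m}\le\frac3Y. \tag{7}
$$

Let $s=\lfloor\eta Y^2\rfloor$, where the small constant $\eta\le1/(8\bar N)$ is chosen below. Fix an outcome in $\mathcal E$ for which the conclusion of Lemma 4.2 holds. We bound both sides of (5).

*The left side.* By (4), some bundle in $x$ has size at least $a/(2\bar N)$. Individual $1$ envies it by at most $L$, so $|x_1|\ge a^2/(2\bar N)-L$. In the larger run, each $j$ envies $x_1'=x_1$ by at most $L$. Hence

$$
p\cdot x_j'\ge e_j\,w_j\cdot x_j'\ge\tfrac a2\,(a|x_1|-L)\ge c,
$$

and the left side of (5) is at least $c\sqrt s$.

*The right side.* Some individual has a bundle of size at most $\mu$ in $x$. Her envy is at most $1$, so every bundle in $x$ has size at most $(\mu+1)/a$.

Let $n<j\le n+f$ and $i=i(j)$. The envy of $j$ for $i$ in the larger run, and that of $i$ for $j$ in the smaller run, give

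$$
p\cdot x_j'\ge p\cdot x_i-\lambda_j(x_i)-L/a,\qquad
p\cdot x_i\ge p\cdot x_j-\lambda_i(x_j)-L/a .
$$

By Lemma 4.2 and the identity $p\cdot x_i=\lambda_i(x_i)+e_i\,w_i\cdot x_i$,

$$
\lambda_j(x_i)\le R\lambda_i(x_i)+\epsilon_j\,p\cdot x_i\le(R+1)\lambda_i(x_i)+C\epsilon_j .
$$

In the same way, $\lambda_i(x_j)\le(R+1)\lambda_j(x_j)+C\epsilon_j$. Therefore

$$
p\cdot x_j-p\cdot x_j'\le(R+1)\big(\lambda_i(x_i)+\lambda_j(x_j)\big)+C(L+\epsilon_j).
$$

The pairs are disjoint, so by (3) the $\lambda$ terms sum to at most $W$.

Substituting both bounds into (5) and using (7),

$$
c\sqrt s\le(R+2)W+Cs/Y+CK\ln T .
$$

These constants do not depend on $\eta$. For small $\eta$ we obtain $(R+2)W\ge cY-CK\ln T$. Since $R+2\le4G_Y$, the theorem follows. ∎

For counterfactual envy no matching is needed, because each individual is compared with her own benchmark.

**Theorem 4.4 (Counterfactual envy-efficiency principle for $K$ resources).** *Let $\alpha\in(0,1]$ and $L\in[0,1]$. In any market, suppose an online algorithm achieves $\Delta_{EF}\le L$ and $\Delta_{PE}\le W$ with probability at least $\alpha$. Then $W\ge cH-C$.*

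*Proof.* We may assume that $H$ is large and $W\le\mu T/2$. Take $s=\lfloor\eta H^2\rfloor$ for a small constant $\eta$. On the event $f'>f$, let $u_i,u_i'$ be the hindsight utilities in the two runs, and let $q,q'$ be the equilibrium prices. Envy-freeness and proportionality place all these utilities in $[a/\bar N,\mu/a]$.

We first recall why $q'\ge q$ (compare [1, Lemma 5.1]). Let $S$ be the set of resources that minimize $q_k'/q_k$. Anyone who buys from $S$ at prices $q$ buys only from $S$ at prices $q'$. So total spending on $S$ does not fall, and the minimum ratio is at least $1$.

Let $z_i$ be the equilibrium bundle of $i$ in the smaller run, so that $q'\cdot z_i\ge1$. At prices $q'$ she can afford $z_i/(q'\cdot z_i)$. Hence $(u_i-u_i')_+\le u_i(q'\cdot z_i-1)$, and

$$
\sum_{i\le n+f}(u_i-u_i')_+\le C\,\big(q'\cdot B-(n+f)\big)=C(f'-f).
$$

Given the counts, the terms of this sum are exchangeable. By Markov's inequality, outside an event of probability $\alpha^2/8$, the terms with $i>n$ add up to at most $C(s/T)(f'-f)\le C\eta(f'-f)$. Fix an outcome in $\mathcal E$ where this holds.

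For $n<j\le n+f$, we have $w_j\cdot x_j'\ge w_j\cdot x_j-2L-(u_j-u_j')_+$. Therefore

$$
p\cdot x_j-p\cdot x_j'\le\lambda_j(x_j)+\big(2L+(u_j-u_j')_+\big)/a .
$$

Each extra individual costs at least $\frac a2(a/\bar N-L)\ge c$. Now (5) and (3) give

$$
(c-C\eta)(f'-f)\le2W+CsL .
$$

Since $f'-f\ge\zeta\sqrt s$ and $sL\le\eta H$, a small enough $\eta$ gives $W\ge cH$. ∎

## 5 Tailored-Bonus

We now describe markets, and an algorithm called Tailored-Bonus, that match Theorem 4.3. From here on $T$ is large, $\Lambda=\ln T$, and $\beta=(1/K,\dots,1/K)$.

We rescale the unit of quantity so that the total stock is $\mu T+\Lambda\sqrt T$. The new unit is smaller than the old one, so upper bounds on envy and waste carry over. Every bundle will have size $1$ plus a *bonus* in $[0,1]$.

**Releasing the reserve in phases.** Let $s_0=T$ and $s_{j+1}=\lfloor s_j/2\rfloor$. Given a stopping level $V\ge\Lambda^5$, let $J<2\Lambda$ be the first index with $\sqrt{s_J}<V$. For $j<J$, phase $j$ consists of rounds $T-s_j+1,\dots,T-s_{j+1}$. Phase $J$ consists of the last $s_J$ rounds.

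Let $E_j$ be the total stock at the start of phase $j$, minus $\mu s_j$. For $j<J$, the *quota* $Q_j$ is $E_j-\Lambda\sqrt{s_{j+1}}$, truncated to $[0,\Lambda\sqrt{s_j}]$. During phase $j<J$, *eligible* individuals receive *new* bonuses until their sum first reaches $Q_j$. Phase $J$ has no new bonuses. Every other bonus is called a *repeat* bonus.

**A market with many distinguishable tastes.** Assume $K\le\Lambda$ and $G\ge2$; the other cases are treated in Section 6. Let $m$ attain the supremum in (1). Then $2^{m-2}\le\sqrt T$ and $m^K\ge\sqrt T$. It follows that $m\le\Lambda$ and $K\ge\Lambda/(2\ln\Lambda)$. Set

$$
W_0=\Lambda^{11}H/G,\qquad V=2KW_0,\qquad h=\lceil\log_2(2\Lambda)\rceil,\qquad K'=K-2-2h\ge1 .
$$

Call phase $j<J$ *easy* if $L\sqrt{s_j}\ge4\Lambda$, and *hard* otherwise. A hard phase has $\sqrt{s_j}\le4\Lambda H$. For such a phase, put

$$
R_j=\sqrt{s_j}/W_0\ge2K,\qquad b_j=R_j^{2-m}/(2K).
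$$

There are two *staple* resources, $h$ pairs of *tag* resources and $K'$ *code* resources. Choose a set $\mathcal C\subseteq\{0,\dots,m-1\}^{K'}$ of

$$
M=\Big\lceil\frac{\min\{T,m^K\}}{K\,m^{2h+3}}\Big\rceil
$$

words that all have the same coordinate sum. This is possible because there are at most $mK$ different sums. Note that $T^{1/3}\le M\le T$.

For each hard phase $j$ and each $v\in\mathcal C$ there is a *rare* type $(j,v)$, of probability $\pi=1/(\Lambda^3T)$. Its weights are:

- $1$ on both staples;
- $(1,\frac12)$ or $(\frac12,1)$ on the $l$-th pair of tags, according to the $l$-th binary digit of $j$;
- $1-\frac12R_j^{-v_k}$ on code resource $k$.

The rare types have total probability at most $2/\Lambda^2$. Two *common* types share the remaining probability equally. Each common type has weight $\frac12$ on one staple, a different staple for each, and weight $1$ on everything else.

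Define a bundle $y_{j,v}$ of size $1$ as follows. It contains $R_j^{v_k-m+1}/K$ of code resource $k$, and $1/K$ of each tag that $(j,v)$ values at $1$. The remainder is split equally between the staples, so it contains at least $1/K$ of each. The *tailored bundle* of type $(j,v)$ is $(1+b_j)\,y_{j,v}$.

**Algorithm description.** Individuals are served one at a time.

1. **Common type.** In an easy phase she is eligible for a new bonus of $L$. Her bundle is drawn from the $K-1$ resources she values at $1$, by continuously taking whichever of them has been used least so far.
2. **First individual of rare type $(j,v)$.** If she arrives in phase $j$, she is eligible for a new bonus of $b_j$. If she receives it, she gets her tailored bundle. In all other cases she gets one unit of the first staple.
3. **Later individual of a rare type.** She gets the same bundle as the first individual of her type. Any bonus in it is a repeat bonus.

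We analyze these rules with the budget constraint ignored. If they would ever overdraw a resource, the algorithm stops allocating, and we count this as a failure.

## 6 Envy and Efficiency Bound for Tailored-Bonus

**Theorem 6.1.** *There is $T_0$, depending only on the law of $N_t$, with the following property. For all $T\ge T_0$, $K\ge1$ and $L\in[0,1]$, there is a market with $K$ resources and finitely many types in $[\frac12,1]^K$ in which an online algorithm achieves, with probability at least $1-1/T$,*

$$
\mathrm{Envy}\le L\qquad\text{and}\qquad\Delta_W\le(\ln T)^{16}\,H/G .
$$

The proof uses four lemmas. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $T^{-\omega(1)}$, uniformly in $K$ and $L$. In the martingale arguments we condition on the counts and reveal the types one at a time.

**Lemma 6.2 (Tailored bundles).** *The tailored bundle of $(j,v)$ is worth at least $1$ to that type and at most $1$ to every other type. Its size exceeds its value to its owner by at most $2Kb_j/R_j$.*

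*Proof.* Drop the subscripts. The owner values $y$ at

$$
1-\tfrac{K'}{2K}R^{1-m}\ge1-Kb/R\ge1-b/2 .
$$

Since $b\le1$, we have $(1+b)(1-b/2)\ge1$, and both claims about the owner follow.

A common type, or a rare type with a different index $j$, has weight $\frac12$ on a resource of which $y$ contains at least $1/K$. It therefore values $y$ at no more than $1-b$.

Finally, consider $(j,v')$ with $v'\ne v$. The two words have the same sum, so $v_k'\le v_k-1$ for some $k$. On resource $k$ alone, this type loses at least $\frac12R^{1-v_k}R^{v_k-m+1}/K=b$. In each case the tailored bundle is worth at most $(1+b)(1-b)\le1$. ∎

**Lemma 6.3 (Pacing).** *Suppose that:*

1. *in each phase $j\le J$, the number of arrivals is within $\Lambda\sqrt{s_j}/100$ of its mean;*
2. *in each phase $j<J$, the bonuses for which arrivals are eligible total at least $\Lambda\sqrt{s_j}$;*
3. *in each phase $j\le J$, the repeat bonuses total at most $\Lambda\sqrt{s_j}/100$.*

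*Then the final leftover lies between $\frac14\Lambda\min\{\sqrt T,V\}$ and $2\Lambda V$.*

*Proof.* We show by induction that $|E_j-\Lambda\sqrt{s_j}|\le\Lambda\sqrt{s_j}/10$. This holds for $j=0$.

For $j<J$ we have $0.7\le\sqrt{s_{j+1}/s_j}\le0.71$, so the quota is not truncated. By condition 2, the new bonuses total between $Q_j$ and $Q_j+1$. By conditions 1 and 3,

$$
|E_{j+1}-\Lambda\sqrt{s_{j+1}}|\le\Lambda\sqrt{s_j}/50+1\le\Lambda\sqrt{s_{j+1}}/10 .
$$

The final leftover is within $\Lambda\sqrt{s_J}/50$ of $E_J$. The claim follows because $\min\{\sqrt T,V/2\}\le\sqrt{s_J}<V$. ∎

Condition 1 holds w.o.p. by Hoeffding's inequality.

Lemma 6.3 controls only the total stock. To control each resource, let $g_k$ be the amount of resource $k$ given out so far, and put

$$
D=K\max_kg_k-\sum_kg_k=\sum_k\Big(\max_{k'}g_{k'}-g_k\Big).
$$

No resource is overdrawn if the final value of $D$ is at most the final leftover. We bound $D$ with the following estimate, proved in the appendix.

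**Lemma 6.4 (Drift).** *Let $(Z_i)$ be adapted, with $Z_0=0$ and $|Z_{i+1}-Z_i|\le u$. Suppose its conditional drift is at most $-\gamma<0$ whenever $Z_i\ge z$, where $z>0$. Then $\mathbb P(Z_n>z+u+t)\le n\,e^{-2\gamma t/u^2}$ for all $t>0$.*

**Lemma 6.5.** *In the market of Section 5, w.o.p. conditions 2 and 3 hold and the final value of $D$ is at most $2\Lambda^4$.*

*Proof. Condition 2.* An easy phase has at least $s_j/4$ common arrivals w.o.p., and $Ls_j/4\ge\Lambda\sqrt{s_j}$.

Let $j$ be hard. We first show that

$$
b_j\,\pi Ms_j/8\ge\Lambda\sqrt{s_j}. \tag{8}
$$

As $m\ge3$, the function $t\mapsto t(W_0/t)^{m-2}$ is nonincreasing. Using $\sqrt{s_j}\le4\Lambda H$ and the choice of $m$,

$$
\sqrt{s_j}\,R_j^{2-m}\ge4\Lambda H\Big(\frac{\Lambda^{10}}{4G}\Big)^{m-2},
\qquad
\pi M\ge\frac{G^{m-2}}{H\Lambda^3K\,m^{2h+3}} .
$$

We have $K\le\Lambda$ and $m\le3^{m-2}$. Also $4\cdot3^{2h+3}\le108\,(4\Lambda)^{3.2}\le\Lambda^4$ for large $T$. Multiplying the two bounds gives

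$$
\pi M\sqrt{s_j}\,R_j^{2-m}\ge4\Lambda^{-3}\Lambda^{6(m-2)}\ge16K\Lambda,
$$

which is (8).

Over the whole horizon, the expected number of arrivals with a type $(j,\cdot)$ is at most $\bar NM/\Lambda^3$. Since $M\ge T^{1/3}$, this number is below $M/2$ w.o.p. While it is below $M/2$, each arrival is the first of some type $(j,v)$ with conditional probability at least $\pi M/2$.

Phase $j$ has at least $s_j/2$ arrivals, and (8) implies $\pi Ms_j\ge\Lambda^2$. By a Chernoff bound, w.o.p. at least $\pi Ms_j/8$ of these arrivals are eligible. Condition 2 now follows from (8).

*Condition 3.* The new bonuses always total at most $\sum_{j<J}(\Lambda\sqrt{s_j}+1)\le4\Lambda\sqrt T$. So the repeat bonus of any one arrival has conditional mean at most $4\pi\Lambda\sqrt T$. Over phase $j$, these means add up to at most $4\bar N\sqrt{s_j}/\Lambda^2$. Azuma's inequality gives condition 3 w.o.p.

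*Balance.* Bundles have size at most $2$, so each arrival changes $D$ by at most $2K$. A common arrival raises $\max_kg_k$ only when all her $K-1$ resources rise together. She therefore increases $D$ by at most $2/(K-1)$.

Suppose $D\ge4$. One of the staples accounts for at most half of $D$. The common type that avoids this staple can be served without raising the maximum, which lowers $D$ by at least $1$. Since $K$ is large and rare types have probability at most $2/\Lambda^2$, the drift is at most $-1/4$. Apply Lemma 6.4 with $u=2K$ and $t=\Lambda^4$. ∎

*Proof of Theorem 6.1.* We have $G=H$ for all $K\ge\lfloor\Lambda\rfloor$, and a resource can be split into identical copies without changing anything. So we may assume $K\le\Lambda$.

*Case $G<2$.* Use the single type $(1,\dots,1)$ and bundles proportional to $\beta$. Take $V=\Lambda^5H$, and make everyone eligible for a bonus of $L$. If a phase $j<J$ exists, then $H=1/L$ and $Ls_j/2\ge\Lambda\sqrt{s_j}$. There are no repeat bonuses. By Lemma 6.3, w.o.p. the allocation is feasible, $\mathrm{Envy}\le L$, and $\Delta_W\le2\Lambda^6H\le4\Lambda^6H/G$.

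*Case $G\ge2$.* Use the market of Section 5. By Lemmas 6.3 and 6.5, w.o.p. the leftover is at least $\Lambda^6/4\ge D$, so no resource is overdrawn. The leftover is also at most $2\Lambda V\le4\Lambda^2W_0$.

Everyone receives utility at least $1$. A bundle that is not tailored has size at most $1+L$. A tailored bundle is worth at most $1$ to other types, and it is held by all individuals of its own type or by none. Hence $\mathrm{Envy}\le L$.

It remains to bound $\Delta_W$. It equals the leftover plus the total excess of size over value, and only tailored bundles have such an excess. No rare type appears more than $\Lambda$ times, except with probability at most $2\Lambda T(\bar N/\Lambda^3)^{\Lambda}$. The new bonuses of phase $j$ total at most $2\Lambda\sqrt{s_j}$. By Lemma 6.2, the types $(j,\cdot)$ then contribute at most

$$
\Lambda\cdot\frac{2K}{R_j}\cdot2\Lambda\sqrt{s_j}=4K\Lambda^2W_0 .
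$$

Summing over fewer than $2\Lambda$ phases gives $\Delta_W\le(8\Lambda^4+4\Lambda^2)W_0\le\Lambda^{16}H/G$. ∎

**The best curve for each number of resources.** Let $W^*(T,K,L)$ be the infimum of the $W$ for which, in some market with $K$ resources, some online algorithm achieves $\mathrm{Envy}\le L$ and $\Delta_{PE}\le W$ with probability at least $1/2$. Theorems 4.3 and 6.1 give the following; the calculations are in the appendix.

**Corollary 6.6.** *For large $T$, and for all $K\ge1$ and $L\in[0,1]$, the quantity $1+W^*(T,K,L)$ equals $H/G$ up to a factor $(\ln T)^{O(1)}$. Moreover:*

1. *If $K\le\frac12\ln T/\ln\ln T$, then $W^*(T,K,L)\ge cH-C\ln^2T$.*
2. *If $K\ge(\frac12+\varepsilon)\ln T/\ln\ln T$ for a fixed $\varepsilon\in(0,\frac12]$, then $W^*(T,K,0)\le\sqrt T\,e^{-(\ln T)^{\varepsilon/3}}$ for large $T$.*
3. *If $K=\lfloor\kappa\ln T\rfloor$ for a fixed $\kappa>0$, then $1+W^*(T,K,0)=T^{\chi(\kappa)+o(1)}$, with $\chi$ as in (2). This exponent is always below $\frac12$, and it is zero if and only if $\kappa\ge1/\ln3$.*

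**Random tastes.** The market of Section 5 is designed to use as few resources as possible. With a larger constant in front of $\ln T$, independent random weights already suffice.

**Theorem 6.7.** *Let $K=\lceil11\ln T\rceil$, let the budgets be equal, and let all weights be independent and uniform on $\{\frac12,1\}$. For large $T$, an online algorithm achieves $\mathrm{Envy}=0$ and $\Delta_W\le2(\ln T)^6$ with probability at least $1-1/T$.*

*Proof.* Use the phases of Section 5 with $V=\Lambda^5$, and make everyone eligible for a bonus of $b=1/(4K)$. Conditions 2 and 3 of Lemma 6.3 then always hold.

Let $S_i$ be the set of resources that $i$ values at $1$. Give her half a unit spread evenly over $S_i$. Take the rest of her bundle from the least-used resource $k^*$ in $S_i$. If $S_i$ is empty, serve her as if it were $[K]$.

With probability at least $1-(\bar NT)^2(3/4)^K=1-o(1/T)$, we have $S_i\not\subseteq S_j$ for all $i\ne j$. In particular no $S_i$ is empty, so everyone has utility at least $1$ and $\Delta_W$ equals the leftover. Each $j$ values anyone else's bundle at no more than $1+b-\frac12\cdot\frac1{2K}=1$, so there is no envy.

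It remains to check feasibility. Let $d=g-(|g|/K)\mathbf 1$ and $Z=\|d\|_2$. By symmetry, the average of $d$ over the next set $S_i$ has mean zero. The value $d_{k^*}$ is never above this average. With probability at least $1/4$, the set contains both a largest and a smallest coordinate of $d$. In that case $d_{k^*}$ is below the average by at least $(\max d-\min d)/K\ge Z/K^{3/2}$.

The next bonus does not depend on the next type. So the next bundle $x$ satisfies $\mathbb E[d\cdot x]\le-Z/(8K^{3/2})$. For $Z>0$, the new value of $Z$ is at most $Z+(d\cdot x+2)/Z$. The drift is therefore at most $-1/(16K^{3/2})$ whenever $Z\ge32K^{3/2}$.

Lemma 6.4 with $u=2$ and $t=\Lambda^3$ shows that w.o.p. the final values satisfy $D\le KZ\le\Lambda^5$. By Lemma 6.3, the leftover lies in $[\Lambda^6/4,\,2\Lambda^6]$, so no resource is overdrawn. ∎

## 7 Conclusion

For i.i.d. linear preferences with weights in a fixed positive interval, the tradeoff between hindsight envy and Pareto waste holds in every market with up to $\frac12\ln T/\ln\ln T$ resources. Beyond that point it can weaken at the rate given by (1), and with $\log_3T$ resources it can disappear up to polylogarithmic terms. The tradeoff for counterfactual envy holds for any number of resources.

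These results are asymptotic, and we have not optimized the logarithmic factors. They identify the most favorable market for each $K$. Determining the optimal tradeoff of a given market above the threshold remains open.

## Appendix: Omitted Proofs

*Proof of Lemma 6.4.* Suppose $Z_n>z+u+t$, and let $\tau<n$ be the last time with $Z_\tau<z$. Then $Z_{\tau+1}\le z+u$, and each of the $\ell=n-\tau-1\ge1$ remaining steps has drift at most $-\gamma$. So the martingale part of $Z$ gains at least $t+\gamma\ell$ over the last $\ell$ steps.

Each martingale increment lies, conditionally, in an interval of length $2u$. For fixed $\ell$, the Azuma–Hoeffding inequality bounds the probability of this gain by

$$
\exp\big(-(t+\gamma\ell)^2/(2\ell u^2)\big)\le e^{-2\gamma t/u^2}.
$$

Sum over $\ell\le n$. ∎

*Proof of Corollary 6.6.* The upper bound on $1+W^*$ is Theorem 6.1. For the lower bound, there is nothing to prove if $H/G=O(\ln^2T)$. Otherwise $K<\log_3T$, and Theorem 4.3 gives $W^*\ge cH/G$.

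*Part 1.* For $m\le\ln T$ we have $m^K\le\sqrt T$, so the $m$-th term of (1) is at most $1$. For $m>\ln T$ it is at most $T^{1/(2\ln T-4)}\le2$. Thus $G\le2$, and Theorem 4.3 applies.

*Part 2.* Take $m=\lceil(\ln T)^{1-\varepsilon/2}\rceil$. Then

$$
m^K\ge T^{(1/2+\varepsilon)(1-\varepsilon/2)}\ge T^{1/2+\varepsilon/2},
$$

so $\ln G\ge\frac\varepsilon2(\ln T)^{\varepsilon/2}$. Apply Theorem 6.1.

*Part 3.* Replacing $K$ by $\kappa\ln T$ changes the $m$-th term of (1) by a factor of at most $m^{1/(m-2)}\le3$. Hence $H/G=\Theta(T^{\chi(\kappa)})$. The fraction in (2) is positive for large $m$, so $\chi(\kappa)<\frac12$. It is at most $\frac14$ for $m\ge4$, and for $m=3$ it equals $\frac12$ exactly when $\kappa\ln3\ge1$. ∎
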